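\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
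\DeclareMathOperator{\Round}{Round}

\title{Distance Estimation under Coordinate Updates without Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances between high-dimensional vectors that change one coordinate at a time are usually tracked with linear sketches. Sketches have two limitations. Short ones fail against an adversary who can see them, and for $\ell_p$ with $p>2$ they need $\Omega(d^{1-2/p})$ bits even when there is no adversary. We show that neither limitation carries over to the running time of data structures.

For every $\eta>0$, we give a deterministic data structure that stores vectors in $\Z^d$ and changes a coordinate in amortized time $\Ot(d^\eta)$. For any two stored vectors, it approximates the tail distribution of their difference up to polylogarithmic factors, in polylogarithmic time. With fresh coins at query time, this yields $(1\pm\eps)$-approximations of the $\ell_p$ distance in time $\Ot(\eps^{-2})$ for \emph{every} fixed $p<\infty$, against an adversary who sees the whole memory. To our knowledge, this is new for $p=2$, and for $p>2$ it is new even against an oblivious adversary. We deduce adaptive distance estimation in almost input-sparsity time for every $\ell_p$. We also obtain a bound for every symmetric norm, governed by a parameter that measures how large an instance of set disjointness the norm encodes.
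\end{abstract}

\section{Introduction}
\label{sec:intro}

Many algorithms keep a large collection of vectors in $\R^d$, modify them a few coordinates at a time, and ask how far apart two of them are. The standard tool is a linear sketch: draw a random matrix $\Pi$ and keep $\Pi x$ for each vector $x$. For $\ell_p$ with $p\le2$, about $\eps^{-2}$ rows give a $(1\pm\eps)$-approximation \cite{AMS99,Ind06}, so updates and queries take time essentially independent of $d$. This guarantee assumes that the vectors do not depend on $\Pi$. An adversary who sees $\Pi$ defeats it by moving along its kernel.

Cherapanamjeri and Nelson \cite{CN20,CN22} addressed this with \emph{uniform} approximations. They store a long embedding that is correct for all vectors at once, and a query reads a few random entries of it. In \cite{CN22}, randomized Hadamard transforms reduce the time to embed a Euclidean vector from $\Ot(d^2)$ to $\Ot(d)$. However, the fast updates of a sketch are lost, because changing one coordinate changes every entry of the embedding. Buffering the changes gives $\Ot(\sqrt d)$ time per operation.

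For $p>2$ there is a second obstacle, unrelated to adaptivity. If each vector is encoded on its own, then a query must read $\wt\Omega(d^{1-2/p})$ words, however long the encodings are (\cite{BJKS04}; see Proposition~\ref{prop:separate}). A table of all pairwise distances avoids both obstacles, but then an update costs as much as the number of stored vectors.

Our main result is a uniform approximation that overcomes both obstacles and can be updated quickly. We first fix the model. The data structure holds vectors in $\{-U,\dots,U\}^d$, starting with the zero vector. An \emph{update} takes a stored vector, an index $i$ and a value $a$, and creates a copy of the vector whose $i$th coordinate is $a$. The old vector remains available. Let $N$ bound the number of updates, and define
\[
  \ell \coloneqq \lceil \log(4NdU)\rceil,
  \qquad
  H_\theta(x,y) \coloneqq \abs{\{i : \abs{x_i-y_i}>\theta\}}.
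\]
The function $\theta\mapsto H_\theta(x,y)$ determines the distance from $x$ to $y$ in every symmetric norm.

\begin{theorem}
\label{thm:main}
For every $\eta\in(0,1)$ there are an integer $K\le\ell^{2^{O(1/\eta)}}$ and a deterministic data structure with the following guarantees.
\begin{enumerate}
  \item An update takes amortized time $d^\eta\ell^{O(1)}$, and the space is $d^\eta\ell^{O(1)}$ per update.
  \item Given stored vectors $x,y$ and $\theta\ge0$, it computes in time $\ell^{O(1)}$ an integer $\wh H_\theta(x,y)$ with
  \[
     H_\theta(x,y)\ \le\ \wh H_\theta(x,y)\ \le\ K\cdot H_{\theta/K}(x,y).
  \]
  The same holds for the restrictions of $x$ and $y$ to any dyadic interval of coordinates.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

The data structure does not depend on a norm, an accuracy or a failure probability. In the applications below these are supplied with the query. Random bits are used only inside a query, and are then discarded. The guarantees therefore hold against a computationally unbounded adversary who sees the memory and all past random bits. This is the adversary considered in \cite{CN22}, called \emph{white-box} in \cite{ABJ22}.

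\subsection{Distance Estimation}

The loss of $K$ in Theorem~\ref{thm:main} can be moved from the approximation factor into the query time.

\begin{theorem}
\label{thm:lp}
Let $p\ge0$, and let $f:[0,\infty)\to[0,\infty)$ be nondecreasing, with $f(0)=0$ and $f(2z)\le2^pf(z)$ for all $z$. Given $f$, parameters $\eps,\delta\in(0,1/2)$ and two vectors $x,y$ stored in the data structure of Theorem~\ref{thm:main}, one can compute
\[
   (1\pm\eps)\cdot\sum_{i=1}^d f(\abs{x_i-y_i})
\]
with probability at least $1-\delta$, in time $\eps^{-2}\ell^{C(p+1)}\log(1/\delta)$. Here $C=2^{O(1/\eta)}$.
\end{theorem}

Taking $f(z)=z^p$ gives $\norm{x-y}_p$ in time $\Ot(\eps^{-2}\log(1/\delta))$ for every fixed $p\in(0,\infty)$. The Hamming distance and the Huber and Tukey losses are also covered. If $N$ and $U$ are polynomial in $d$, then letting $\eta$ tend to zero slowly makes both updates and queries run in time $d^{o(1)}$ for fixed $p,\eps,\delta$.

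The problem studied in \cite{CN20,CN22} asks for the distances from a query point to all $n$ points of a database. For $p=2$, \cite{CN22} achieves query time $\Ot(\eps^{-2}(n+d))$ and insertion time $\Ot(\eps^{-2}d)$. For $p>2$ and constant $\eps$, the sketch-based oracle of Deng, Song, Weinstein and Zhang \cite{DSWZ22} has query time $\Ot(d+nd^{1-2/p})$. We obtain the following.

\begin{corollary}
\label{cor:ade}
Fix $p\in(0,\infty)$ and $\eta>0$. A point $x$ can be added to the database deterministically in amortized time $\Ot(1+d^\eta\norm{x}_0)$. For an adaptively chosen query $q$, all $n$ distances $\norm{q-x}_p$ can be estimated within $1\pm\eps$, with probability at least $1-\delta$, in amortized time
$\Ot(d^\eta\norm{q}_0+\eps^{-2}n\log(1/\delta))$.
\end{corollary}

The method also compares windows of a time series. For $p\le2$ this can be done with sketches \cite{CIKM02}.

\begin{corollary}
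\label{cor:windows}
Fix $p\in(0,\infty)$ and $\eta>0$. A sequence of $n$ polynomially bounded integers can be preprocessed deterministically in time $\Ot(n^{1+\eta})$ so that the $\ell_p$ distance between any two windows of equal length can be estimated within $1\pm\eps$, with probability at least $1-\delta$, in time $\Ot(\eps^{-2}\log(1/\delta))$.
\end{corollary}

These bounds have limits. The powers of $\ell$ are large, and for dense Euclidean vectors that are never modified, \cite{CN22} remains faster by a factor of up to $\Ot(d^\eta)$. We do not know whether updates and queries can both take polylogarithmic time.

\subsection{Symmetric Norms}

A norm $\norm{\cdot}_X$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. The streaming complexity of such a norm is governed by its modulus of concentration \cite{BBC17}, and so is the query time of \cite{DSWZ22}. Our bound depends on a different parameter. Let
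\[
  \varphi(k)\coloneqq\norm{e_1+\dots+e_k}_X,
  \qquad
  \Lambda_X(S)\coloneqq\max\{k'/k : 1\le k\le k'\le d,\ \varphi(k')\le S\varphi(k)\}.
\]
For example, $\Lambda_{\ell_p}(S)\le S^p$ in every dimension, while $\Lambda_{\ell_\infty}(1)=d$. We access the norm through an oracle that evaluates it on a vector given as a list of values with multiplicities.

\begin{theorem}
\label{thm:sym}
There is a constant $C$, depending only on $\eta$, such that the following holds. Given a symmetric norm and two vectors $x,y$ stored in the data structure of Theorem~\ref{thm:main}, one can approximate $\norm{x-y}_X$
\begin{enumerate}
  \item within a factor $\ell^C$, deterministically, in time $\ell^{O(1)}$;
  \item within $1\pm\eps$, with probability at least $1-\delta$, in expected time $S\cdot\Lambda_X(S)\cdot\log(1/\delta)$, where $\eps,\delta\in(0,1/2)$ and $S=(\ell/\eps)^C$.
\end{enumerate}
\end{theorem}

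In the other direction, estimating $\norm{\cdot}_X$ within $1\pm0.1$ is at least as hard as answering disjointness queries for subsets of a universe of size $\lfloor\Lambda_X(3/2)\rfloor$. Moreover, $\log(2\Lambda_X(S))$ and $\log(2\Lambda_X(3/2))$ differ by a factor of only $O(\log S)$. Both facts are proved in Proposition~\ref{prop:disj}.

\paragraph{Organization:} Section~\ref{sec:overview} outlines the argument and credits its ingredients. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, Theorem~\ref{thm:lp} and its corollaries in Section~\ref{sec:de}, and Theorem~\ref{thm:sym} in Section~\ref{sec:sym}. Appendix~\ref{sec:opt} contains the lower bound and the reduction mentioned above, and Appendix~\ref{sec:misc} contains two standard lemmas.

\paragraph{Notation:} Logarithms are in base $2$, and $d\ge2$ is a power of two. The dyadic intervals of $[d]$ form a complete binary tree with $\log d+1\le\ell$ levels. We write $x_I$ for the restriction of $x$ to an interval $I$, and $\norm{x}_0$ for the number of nonzero entries of $x$. The notation $\Ot$ hides a power of $\ell$ whose exponent may depend on $\eta$ and $p$. Words have $O(\ell)$ bits, and all dictionaries are balanced search trees. Inside a query, we charge one step for an evaluation of $f$ or of the norm, for an arithmetic operation on real numbers, and for a biased coin flip.

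\section{Proof Overview}
\label{sec:overview}

One example shows why the usual methods fail. Suppose that $x$ and $y$ have large entries, and that every entry of $x-y$ is $\pm1$, except possibly for one spike of size $2d^{1/p}$. An estimate of $\norm{x-y}_p$ has to detect the spike. Sampling coordinates misses it, whether we sample uniformly or according to the entries of $x$ and $y$. Rounding to a randomly shifted grid of width $d^{1/p}$ preserves the spike, but about $d^{1-1/p}$ other coordinates also cross a grid line and hide it.

If the other entries of $x-y$ were zero, there would be a classical solution. Give a name to every dyadic block of every vector, so that equal blocks get equal names \cite{KMR72,MSU97}. The name of a block is found by looking up the names of its two halves in a dictionary. An update creates $O(\log d)$ blocks, and binary search finds a mismatch. In our example, however, all corresponding blocks have different names.

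\subsection{Our Approach}

We construct names for \emph{approximate} equality. Call two blocks $(\theta,k)$-close if at most $k$ of their coordinates differ by more than $\theta$. For each scale $(\theta,k)$, every block receives a small set of labels. Close blocks share a label, and blocks that share a label are close at a somewhat larger scale. A label records that the block lies near some other stored block. This dependence on the rest of the collection is what avoids the lower bound of \cite{BJKS04}.

To label a block, we cut it into at most $b\approx d^{\eta/5}$ pieces that already have labels. Each use of this step raises the distortion to a constant power, but only $O(1/\eta)$ steps are nested. Andoni and Onak \cite{AO12} used a hierarchy of this kind, with randomized $\ell_1$ embeddings, to approximate the edit distance of two static strings.

The dictionary lookup now becomes a near neighbor search, which is the main technical step (Lemma~\ref{lem:search}). It must be deterministic, it must be built in time almost linear in the number of blocks, and it may look only at the labels of the pieces. It also has to tolerate two kinds of error at once.

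\emph{Every piece may be slightly perturbed.} We divide a set of blocks into overlapping parts, so that the overlap is small compared with the progress made. This follows Indyk's data structures for $\ell_\infty$ and for product metrics \cite{Ind01,Ind02}. When little progress is possible, most of the set is a cluster, and we remove it, in the spirit of \cite{AR15}.

\emph{A few pieces may be very different.} We express closeness through $m$ tests, of which a close pair fails at most $b$. Each test looks at one piece with one precision, as in precision sampling \cite{AKO11}. We then grow $m$ search trees together. In each round the trees use all $m$ tests, one each, so at most $b$ trees can lose a given close pair. Pigeonhole guarantees of this type appear in \cite{Ind00}. We still have the freedom to choose a cyclic shift of the assignment of tests to trees, and we use it to decrease a potential function.

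Sparse covers \cite{AP90} turn the search structure into small label sets, and the logarithmic method \cite{BS80} makes them dynamic. Finally, coarse estimates on \emph{all} dyadic intervals guide a sampler to the coordinates that matter. That coarse estimates on a tree can be refined in this way goes back to Sinclair and Jerrum \cite{SJ89}. We use a branching version, related to \cite{AV94}.

Dependence on the data has been used before to get around sketching bounds for $\ell_p$, in near neighbor search \cite{ANN18} and for average distortion \cite{BBM24}. See also \cite{KPP26,WZ26} for recent work on deterministic and very high-dimensional near neighbor search. To our knowledge, these results do not give fast coordinate updates.

\section{Proof of the Uniform Approximation Theorem}
\label{sec:main}

A \emph{string of height $h$}, where $0\le h\le\log d$, is a vector in $\{-U,\dots,U\}^{2^h}$. Strings are created by two operations. $\mathsf{Leaf}(a)$ creates a string of height $0$. $\mathsf{Join}(x,y)$ creates the concatenation of two existing strings of equal height, stored as a pair of pointers. Strings created by different operations count as different objects, even if their entries agree. We assume that at most $2^{\ell-1}$ strings are created.

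A \emph{scale} is a pair $\sigma=(\theta,k)$ of nonnegative reals, and $\lambda\sigma$ means $(\lambda\theta,\lambda k)$. Two strings of equal height are \emph{$\sigma$-close}, written $x\sim_\sigma y$, if $H_\theta(x,y)\le k$. This relation is reflexive and symmetric, and it is preserved when $\theta$ or $k$ increases. Since $H_{\theta+\theta'}(x,z)\le H_\theta(x,y)+H_{\theta'}(y,z)$, we have
\begin{equation}
  x\sim_{\lambda\sigma}y \ \text{ and }\ y\sim_{\lambda'\sigma}z
  \quad\Longrightarrow\quad x\sim_{(\lambda+\lambda')\sigma}z.
  \tag{TRI}\label{eq:tri}
\end{equation}

\begin{definition}
A \emph{$\kappa$-labeling} of a set of strings of equal height assigns a set $\mc L_\sigma(x)$ of $O(\ell^2)$ labels to every string $x$ and scale $\sigma$, in such a way that
\[
  x\sim_\sigma y
  \quad\Longrightarrow\quad
  \mc L_\sigma(x)\cap\mc L_\sigma(y)\ne\emptyset
  \quad\Longrightarrow\quad
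  x\sim_{\kappa\sigma}y.
\]
Each set $\mc L_\sigma(x)$ must be retrievable in time $\ell^{O(1)}$.
\end{definition}

Theorem~\ref{thm:main} will follow from the next statement.

\begin{proposition}
\label{prop:labels}
For every integer $L\ge1$, there is a deterministic data structure that supports $\mathsf{Leaf}$ and $\mathsf{Join}$ in amortized time and space $d^{5/L}\ell^{O(1)}$, and maintains a $\kappa$-labeling of the strings of each height, for an integer $\kappa\le\ell^{O(6^L)}$.
\end{proposition}

\subsection{Comparing Strings through Their Pieces}
\label{ssec:tests}

In this subsection and the next, fix heights $h^-<h$ and put $b=2^{h-h^-}$. A string $x$ of height $h$ is the concatenation of $b$ older strings $x^1,\dots,x^b$ of height $h^-$, called its \emph{pieces}. They are found by following $O(b)$ pointers. Assume that the strings of height $h^-$ have a $\kappa$-labeling, and set
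\begin{equation}
  A\coloneqq100\ell^2,\qquad M\coloneqq5Ab,\qquad m\coloneqq bM,\qquad T\coloneqq M/2.
  \tag{PAR}\label{eq:par}
\end{equation}

Given a scale $\sigma=(\theta,k)$, let $\sigma_j\coloneqq(\theta,jk/b)$ for $j\in[M]$. A \emph{test} is a pair $(c,j)\in[b]\times[M]$, so there are $m$ tests. Strings $x,y$ \emph{pass} this test if $\mc L_{\sigma_j}(x^c)$ and $\mc L_{\sigma_j}(y^c)$ intersect. They \emph{match at scale $\sigma$} if they fail at most $b$ tests. Whether they match can be decided in time $m\ell^{O(1)}$.

\begin{claim}
\label{clm:tests}
Let $x,y$ be strings of height $h$.
\begin{enumerate}
  \item[(a)] If $x\sim_\sigma y$, then $x$ and $y$ match at scale $\sigma$.
  \item[(b)] If $x^c\sim_{\lambda\sigma_j}y^c$ for all but at most $F$ tests $(c,j)$, where $F<M$, then $x\sim_{\lambda(F/b+1)\sigma}y$.
  \item[(c)] If $x$ and $y$ match at scale $\sigma$, then $x\sim_{2\kappa\sigma}y$.
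\end{enumerate}
\end{claim}

\begin{proof}
(a) The test $(c,j)$ can fail only if $H_\theta(x^c,y^c)>jk/b$. If $k=0$, this never happens. Otherwise it happens for at most $bH_\theta(x^c,y^c)/k$ values of $j$. The sum of these bounds over $c$ is $bH_\theta(x,y)/k\le b$.

(b) Let $F_c$ be the number of exceptional tests on piece $c$. Since $F_c<M$, some test $(c,j)$ with $j\le F_c+1$ is not exceptional. Hence $H_{\lambda\theta}(x^c,y^c)\le\lambda(F_c+1)k/b$. Summing over $c$ gives $H_{\lambda\theta}(x,y)\le\lambda(F/b+1)k$.

(c) Apply (b) with $\lambda=\kappa$ and $F=b$.
\end{proof}

\subsection{Searching a Fixed Set of Strings}

For a set $B$ of at most $2^{\ell-1}$ elements, define $\Phi(B)\coloneqq\abs{B}\log(2\abs{B})$, with $\Phi(\emptyset)=0$. Then $\abs{B}\le\Phi(B)\le\ell\abs{B}$, and deleting an element lowers $\Phi$ by at least $1$. We first show how to divide a set along a single test.

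\begin{lemma}
\label{lem:split}
Let $B$ be a nonempty set of at most $2^{\ell-1}$ elements, each with $O(\ell^2)$ labels. Call two elements adjacent if they share a label. In time $\abs{B}\ell^{O(1)}$, one can compute subsets $B_1,\dots,B_r$ and $O$ of $B$, and for each $y\in B$ a \emph{home} among the $B_i$, such that:
\begin{enumerate}
  \item[(a)] the home of $y$ contains $y$ and all its neighbors;
  \item[(b)] any two elements of $B\setminus O$ are joined by a path in $B$ of length at most $24\ell^2$;
  \item[(c)] $\sum_i\Phi(B_i)\le\Phi(B)-\abs{O}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=\abs{B}$ and $\beta=1/(2\ell)$, so that $(1+\beta)^{2\ell^2}\ge2^\ell$. If a set $D$ satisfies $\abs{D}\le s/2$ and $\abs{D}\le(1+\beta)w$, then
\begin{equation}
\label{eq:small}
  \Phi(D)\le(1+\beta)\,w\log s\le w\bigl(\log(2s)-\tfrac12\bigr).
\end{equation}

Start with $R=B$, and repeat the following while $R$ is nonempty. Pick $z\in R$, and let $D_j$ be the ball of radius $j$ around $z$ in the graph induced on $R$. Take the least even $j\ge0$ with $\abs{D_{j+2}}\le(1+\beta)\abs{D_j}$. Then $j\le4\ell^2$. If $\abs{D_{j+2}}>s/2$, abort. Otherwise output $D_{j+2}$, make it the home of every element of $D_{j+1}$ that has no home yet, and delete $D_j$ from $R$.

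\emph{Case 1: the process does not abort.} Every element has a home by the time it is deleted. When $y$ receives its home, none of its neighbors has been deleted, because such a deletion would have given $y$ a home earlier. So all its neighbors lie in the current $D_{j+2}$, which proves (a). Put $O=B$, so that (b) is vacuous. The deleted balls partition $B$, and summing \eqref{eq:small} with $w=\abs{D_j}$ proves (c).

\emph{Case 2: the process aborts at $z$.} Discard its output. Let $O_j$ be the set of elements at distance more than $j$ from $z$ in the whole graph, including those at infinite distance. For $j_0=4\ell^2+2$ we have $\abs{O_{j_0}}<s/2$. Take the least even $j\ge j_0$ with $\abs{O_j}\le(1+\beta)\abs{O_{j+2}}$. Each failure of this inequality shrinks the set by a factor $1+\beta$, and the inequality holds when $O_j$ is empty. Hence $j\le8\ell^2+2$. Put
\[
  O=O_{j+2},\qquad B_1=B\setminus O_{j+2},\qquad B_2=O_j.
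\]
The home of $y$ is $B_1$ if its distance from $z$ is at most $j+1$, and $B_2$ otherwise. This gives (a). Part (b) holds because $2(j+2)\le24\ell^2$. For (c), add the bound $\Phi(B_1)\le(s-\abs{O})\log(2s)$ to \eqref{eq:small} with $D=B_2$ and $w=\abs{O}$.

For the running time, keep for each label the list of elements of $R$ that carry it. A breadth-first search scans each list at most once, and only scans lists contained in $D_{j+2}$. It therefore takes time $\abs{D_{j+2}}\ell^{O(1)}\le2\abs{D_j}\ell^{O(1)}$, and the sets $D_j$ of different searches are disjoint. Case 2 needs one further search.
\end{proof}

We now combine all $m$ tests into a search structure.

\begin{lemma}
\label{lem:search}
There is a power of two $\Gamma=O(\kappa^3\ell^4)$, depending only on $\kappa$ and $\ell$, with the following property. Given a set $P$ of strings of height $h$ and a scale $\sigma$, one can build deterministically, in time $\abs{P}b^5\ell^{O(1)}$, a family of nonempty subsets of $P$, called \emph{clusters}, and a procedure $\Find$. The clusters have total size at most $m\ell\abs{P}$. For a string $q$ of height $h$, $\Find(q)$ runs in time $b^4\ell^{O(1)}$ and returns at most $m\ell$ clusters, such that:
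\begin{enumerate}
  \item[(a)] every $x\in P$ with $x\sim_\sigma q$ lies in a returned cluster;
  \item[(b)] every member of a returned cluster is $\Gamma\sigma$-close to $q$.
\end{enumerate}
The string $q$ may be created later, as long as the labels at height $h^-$ still form a $\kappa$-labeling and those of the pieces of $P$ have not changed.
\end{lemma}

\begin{proof}
For a nonempty $B\subseteq P$ and a test $t=(c,j)$, to \emph{split $B$ along $t$} means to apply Lemma~\ref{lem:split}, giving each $x\in B$ the labels $\mc L_{2\kappa\sigma_j}(x^c)$. Write $O_t(B)$ for the resulting set $O$, and let $O_t(\emptyset)=\emptyset$. Call $B$ \emph{spread} if
\[
  \sum_t\abs{O_t(B)}\ge Ab\abs{B}.
\]

\paragraph{Clusters.} Suppose that $B$ is not spread. Let $C$ be the set of its elements that lie in $O_t(B)$ for at most $2Ab$ tests $t$. By Markov's inequality, $\abs{C}>\abs{B}/2$. To \emph{peel} $B$ means to record $C$ as a cluster and delete it from $B$.

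Let $x,y\in C$. For all but at most $4Ab<M$ tests $t=(c,j)$, both lie outside $O_t(B)$. For such a test they are joined by a path of length at most $24\ell^2$, and the $c$th pieces of consecutive strings on this path are $2\kappa^2\sigma_j$-close. By \eqref{eq:tri} and Claim~\ref{clm:tests}(b),
\begin{equation}
\label{eq:cluster}
  x\sim_{\Gamma_0\sigma}y,\qquad\text{where }\Gamma_0\coloneqq48\kappa^2\ell^2(4A+1).
\end{equation}

\paragraph{Construction.} Identify the tests with $\Z_m$. We grow $m$ trees, also indexed by $\Z_m$. Their nodes are subsets of $P$, called \emph{buckets}. At first, each tree has the single active bucket $P$. Perform the following round $T$ times.
\begin{enumerate}
  \item Peel each active bucket repeatedly until it is spread. Buckets that become empty are no longer active.
  \item Choose the shift $a\in\Z_m$ that maximizes
  $\sum_{i\in\Z_m}\ \sum_{B\text{ active in tree }i}\abs{O_{i+a}(B)}$.
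  \item For every $i$, split each active bucket $B$ of tree $i$ along the test $i+a$. The nonempty sets among $B_1,\dots,B_r$ become the children of $B$, and are active in its place.
\end{enumerate}

Let $\Psi$ be the sum of $\Phi(B)$ over the active buckets of all trees. Step 1 does not increase $\Psi$. After it, all active buckets are spread, so the average over $a$ of the sum in Step 2 is
\[
  \frac1m\sum_B\sum_t\abs{O_t(B)}\ \ge\ \frac{Ab}{m}\sum_B\abs{B}\ \ge\ \frac{Ab}{m\ell}\,\Psi.
\]
By Lemma~\ref{lem:split}(c), each round multiplies $\Psi$ by at most $1-Ab/(2m\ell)$. By \eqref{eq:par}, the $T=m/(2b)$ rounds together multiply it by at most $e^{-A/(4\ell)}=e^{-25\ell}$. Since $b,\abs{P}\le2^\ell$, its initial value is at most $m\ell\abs{P}\le500\ell^3\,8^\ell<e^{25\ell}$. Thus $\Psi<1$ at the end, so no active bucket remains.

\paragraph{The procedure.} In each tree, $\Find(q)$ walks down from the root. At a bucket, it first collects the clusters that were peeled from it. Let $B$ be the remainder, and stop if $B$ is empty. Otherwise $B$ was split along some test $(c,j)$. The procedure looks for any $y\in B$ such that $q$ and $y$ pass this test, using a dictionary of the labels in $\bigcup_{y\in B}\mc L_{\sigma_j}(y^c)$. If there is such a $y$, it moves to the home of $y$, and otherwise it stops.

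After all the walks, the procedure returns those collected clusters whose first member matches $q$ at scale $(\Gamma_0+1)\sigma$.

\paragraph{Correctness.} Let $x\in P$ satisfy $x\sim_\sigma q$. By Claim~\ref{clm:tests}(a), the pair $q,x$ fails at most $b$ tests. In each round, each test is assigned to exactly one tree. So at most $Tb=m/2$ trees are ever assigned a failed test. Fix one of the other trees.

We claim that in this tree $x$ stays in the current bucket until a cluster containing it is collected. Suppose that $x$ lies in the remainder $B$, which was split along $(c,j)$. The procedure finds some $y$, since $x$ itself qualifies. Then $x^c\sim_{\kappa\sigma_j}q^c\sim_{\kappa\sigma_j}y^c$, so $x^c\sim_{2\kappa\sigma_j}y^c$. Hence $x$ is equal or adjacent to $y$ in the graph used to split $B$. By Lemma~\ref{lem:split}(a), $x$ lies in the home of $y$. This proves the claim.

No active bucket remains at the end, so a cluster containing $x$ is collected. By \eqref{eq:cluster}, its first member is $(\Gamma_0+1)\sigma$-close to $q$. By Claim~\ref{clm:tests}(a) the cluster is returned, which proves (a). Part (b) follows from Claim~\ref{clm:tests}(c) and \eqref{eq:cluster}, with $\Gamma$ the least power of two that is at least $2\kappa(\Gamma_0+1)+\Gamma_0$.

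\paragraph{Cost.} Each peeled element lowers $\Psi$ by at least $1$, which bounds the total size of the clusters. In every round, the active buckets have total size at most $\Psi\le m\ell\abs{P}$. Each is peeled at most $\ell$ times, and deciding whether a set is spread takes $m$ splits. The construction therefore takes time $Tm^2\abs{P}\ell^{O(1)}=\abs{P}b^5\ell^{O(1)}$.

A walk visits at most $T$ buckets. It collects at most $\ell$ clusters, since every peeling more than halves the bucket. Each collected cluster requires one matching decision. So $\Find$ takes time $(mT+m^2)\ell^{O(1)}=b^4\ell^{O(1)}$.
\end{proof}

\subsection{Maintaining the Labels}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
We first reduce to few scales. For $a\ge0$, let $\langle a\rangle$ be $0$ if $a<1$, and otherwise the least power of two that is at least $a$. Put $\langle\sigma\rangle=(\langle\theta\rangle,\langle k\rangle)$. Entries and counts are integers, so $x\sim_\sigma y$ implies $x\sim_{\langle\sigma\rangle}y$. Also $\langle\sigma\rangle\le2\sigma$ in both coordinates. At the price of doubling $\kappa$, it therefore suffices to define labels on the \emph{dyadic} scales $\{0,1,2,4,\dots\}^2$, and to set $\mc L_\sigma=\mc L_{\langle\sigma\rangle}$.

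Call a scale \emph{trivial} if $\theta\ge2U$ or $k\ge d$. At a trivial scale all strings are close, and one common label suffices. Only $O(\ell^2)$ dyadic scales are nontrivial.

\paragraph{Levels.} At height $0$, use one common label if $k\ge1$. If $k<1$, label the integer $x$ by $\{x\}$ when $\theta=0$, and by $\{\lfloor x/\theta\rfloor,\lfloor x/\theta\rfloor+1\}$ when $\theta>0$. After rounding the scales, this is a $\kappa_0$-labeling with $\kappa_0=4$.

Let $g=\lceil(\log d)/L\rceil$. The \emph{level} of a height $h$ is $r=\lceil h/g\rceil\le L$. For $h\ge1$ we use pieces of height $h^-=g(r-1)$. This height has level $r-1$, and $b=2^{h-h^-}\le2d^{1/L}$. We will maintain a $\kappa_r$-labeling at every height of level $r$, where $\kappa_r=C\kappa_{r-1}^6\ell^9$ for an absolute integer constant $C$. This recurrence gives $\kappa_L\le\ell^{O(6^L)}$.

\paragraph{Batches.} List all strings, of all heights, in order of creation. Cut the list into consecutive \emph{batches} whose sizes are distinct powers of two, in decreasing order. There are at most $\ell$ batches. When a string is created, it merges with a suffix of the batches to form a new last batch, and the other batches are unchanged. We then compute all data of the new batch from scratch, in increasing order of height.

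The pieces of a string are older than the string, so they lie in the same batch or an earlier one. Hence \emph{their labels do not change for as long as the batch of the string exists}. The search structure of a batch thus remains valid for later strings, as Lemma~\ref{lem:search} requires.

Fix a height $h$ of level $r\ge1$. By induction on the height, all strings of height $h^-$, including those of the new batch, already have a $\kappa_{r-1}$-labeling. Let $\Gamma$ be given by Lemma~\ref{lem:search} for $\kappa=\kappa_{r-1}$. Let $P$ be the set of strings of height $h$ in the new batch.

\paragraph{Labels within a batch.} For each nontrivial dyadic scale $\sigma$, build the structure of Lemma~\ref{lem:search} for $P$, and run $\Find(y)$ for every $y\in P$. For every cluster $C$ that is returned at least once, put
\[
  E_C\coloneqq C\cup\{y\in P: C\in\Find(y)\}.
\]
By Lemma~\ref{lem:search}(a), any two $\sigma$-close strings of $P$, equal or not, lie in a common $E_C$. By Lemma~\ref{lem:search}(b) and \eqref{eq:tri}, any two members of $E_C$ are $2\Gamma\sigma$-close. These sets have total size at most $2m\ell\abs{P}\le2^{O(\ell)}$.

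Apply Lemma~\ref{lem:cover} to the sets $E_C$. Give each resulting set a name that also identifies the batch, the height and the scale. Let $\mc O_\sigma(x)$ consist of the $O(\ell)$ names of the sets that contain $x$. By \eqref{eq:tri}, all $x,y\in P$ satisfy
\begin{equation}
\label{eq:own}
  x\sim_\sigma y
  \quad\Longrightarrow\quad
  \mc O_\sigma(x)\cap\mc O_\sigma(y)\ne\emptyset
  \quad\Longrightarrow\quad
  x\sim_{O(\ell\Gamma)\sigma}y.
\end{equation}
At a trivial scale, one name for the whole of $P$ also satisfies \eqref{eq:own}.

\paragraph{Labels across batches.} Let $x\in P$, and let $\sigma$ be a nontrivial dyadic scale. In every batch, including the new one, run $\Find(x)$ at height $h$ and scale $\sigma$. If a cluster is returned, choose one of its members as the \emph{proxy} of $x$ in that batch. A proxy is $\Gamma\sigma$-close to $x$. Define
\[
  \mc L_\sigma(x)\coloneqq\bigcup_{a\text{ a proxy of }x}\mc O_{4\Gamma\sigma}(a).
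\]
This set has $O(\ell^2)$ elements, with a constant that does not depend on the level.

We check the two implications for $x\in P$ and any string $y$ of height $h$. Pairs with no member in $P$ were handled earlier, and their labels have not changed.

Suppose that $x\sim_\sigma y$. By Lemma~\ref{lem:search}(a), both $x$ and $y$ have proxies in the batch of $y$. These proxies are $(2\Gamma+1)\sigma$-close, so by \eqref{eq:own} they share a name at scale $4\Gamma\sigma$. Hence $\mc L_\sigma(x)$ and $\mc L_\sigma(y)$ intersect.

Conversely, suppose that they intersect. Then $x$ and $y$ have proxies in one batch that share a name at scale $4\Gamma\sigma$. By \eqref{eq:own} and \eqref{eq:tri}, $x$ and $y$ are $O(\ell\Gamma^2)\sigma$-close. Since $\ell\Gamma^2=O(\kappa_{r-1}^6\ell^9)$, we have a $\kappa_r$-labeling.

\paragraph{Cost.} Building a batch takes time and space $d^{5/L}\ell^{O(1)}$ per string in it. The batch of a string at least doubles whenever it is rebuilt, so each string takes part in at most $\ell$ builds.
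\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:labels} with $L=\lceil5/\eta\rceil$, and store each vector as a string of height $\log d$. The zero vector takes $\log d+1$ operations to create. So does an update, which creates one new string for each dyadic interval containing the changed coordinate. In total there are at most $(N+1)(\log d+1)\le2Nd\le2^{\ell-1}$ strings. The restriction of a stored vector to a dyadic interval is itself a string, reached by following at most $\log d$ pointers.

Given two strings of equal height and $\theta\ge0$, find the least $k\in\{0,1,2,4,\dots,d\}$ for which they share a label at scale $(\theta/\kappa,k)$. Output $\wh H_\theta=\kappa k$. The second implication in the definition of a labeling gives $H_\theta\le\kappa k$. The first gives $k\le\langle H_{\theta/\kappa}\rangle\le2H_{\theta/\kappa}$. The theorem follows with $K=2\kappa$.
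\end{proof}

\section{Distance Estimation}
\label{sec:de}

We first give a sampler that turns upper bounds on dyadic intervals into an unbiased estimate. We then supply these upper bounds from Theorem~\ref{thm:main}.

\subsection{Algorithm}

Let $g_1,\dots,g_d\ge0$. Write $G_I=\sum_{i\in I}g_i$ and $G=G_{[d]}$. Suppose that we can evaluate a bound $W_I\ge G_I$ for each dyadic interval $I$. For $a\ge0$, let $\Round(a)$ be the random element of $\{\lfloor a\rfloor,\lceil a\rceil\}$ with mean $a$. Its variance is at most $a$. Every call uses a fresh coin, and we read $0/0$ as $0$.

\begin{algorithm}[H]
\caption{Estimate a Sum from Upper Bounds}
\label{alg:sample}
\begin{algorithmic}
  \State \textbf{Input:} Access to the values $g_i$ and the bounds $W_I$, and a rate $\mu>0$
  \State $Z_{[d]}\gets\Round(\mu W_{[d]})$
  \For{each interval $I$ with $Z_I>0$ and $\abs{I}>1$, from the root downwards}
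    \State $Z_J\gets\Round(Z_IW_J/W_I)$ for each of the two halves $J$ of $I$
  \EndFor
  \State \textbf{Return:} $Y=\mu^{-1}\sum_iZ_{\{i\}}\,g_i/W_{\{i\}}$, where $Z_I=0$ for intervals that were not reached
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:sample}
Algorithm~\ref{alg:sample} satisfies $\E Y=G$ and $\Var Y\le\ell G/\mu$. The expected number of intervals that it examines is at most $1+2\mu\sum_IW_I$.
\end{lemma}

\begin{proof}
Let $Y_{-1}=G$, and let $Y_r=\mu^{-1}\sum_IZ_IG_I/W_I$, where the sum is over the intervals of depth $r$. Then $Y=Y_{\log d}$. Condition on the depths up to $r$, and let $J$ be a half of an interval $I$ of depth $r$. The variable $Z_JG_J/W_J$ has mean $Z_IG_J/W_I$. This includes the case $W_J=0$, since then $G_J=0$. Its variance is at most
\[
  \frac{Z_IW_J}{W_I}\Bigl(\frac{G_J}{W_J}\Bigr)^2\le\frac{Z_IG_J}{W_I}.
\]
These variables are conditionally independent. So $Y_{r+1}$ has conditional mean $Y_r$ and conditional variance at most $Y_r/\mu$. The same calculation applies at the root, with $\mu$ in place of $Z_I/W_I$. Thus $(Y_r)$ is a martingale with at most $\ell$ increments, each of variance at most $G/\mu$.

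By induction on the depth, $\E Z_I\le\mu W_I$. Since $Z_I$ is an integer, $\Pr[Z_I>0]\le\mu W_I$. Apart from the root, an interval is examined only if its parent $I$ has $Z_I>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lp}}

Let $g_i=f(\abs{x_i-y_i})$, and define
\[
  W_I\coloneqq\sum_{j=0}^{\ell}f(2^j)\,\wh H_{2^{j-1}}(x_I,y_I),
  \qquad
  Q\coloneqq(\ell+1)K(4K)^p.
\]
Each $W_I$ can be computed in time $\ell^{O(1)}$.

\begin{claim}
\label{clm:crude}
For every dyadic interval $I$, we have $G_I\le W_I\le QG_I$.
\end{claim}

\begin{proof}
A nonzero difference $\abs{x_i-y_i}$ lies in $(2^{j-1},2^j]$ for some $0\le j\le\ell$. It is counted by $H_{2^{j-1}}$ and contributes at most $f(2^j)$ to $G_I$. This gives the first inequality.

For the second, put $\theta=2^{j-1}/K$. The growth condition gives $f(2^j)\le(4K)^pf(\theta)$. Hence the $j$th term of $W_I$ is at most $K(4K)^pf(\theta)H_\theta(x_I,y_I)\le K(4K)^pG_I$.
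\end{proof}

If $W_{[d]}=0$, then $G=0$ and we return $0$. Otherwise, run Algorithm~\ref{alg:sample} with $\mu=10\ell Q/(\eps^2W_{[d]})$. Claim~\ref{clm:crude} gives
\[
  \frac{10\ell}{\eps^2G}\le\mu\le\frac{10\ell Q}{\eps^2G}
  \qquad\text{and}\qquad
  \sum_IW_I\le\ell QG.
\]
By Lemma~\ref{lem:sample} and Chebyshev's inequality, $\abs{Y-G}\le\eps G$ with probability at least $0.9$. The expected number of intervals examined is at most $1+20\ell^2Q^2/\eps^2$. Stop the run and output $0$ if it exceeds ten times this bound. By Markov's inequality, the output is still correct with probability at least $0.8$. The median of $O(\log(1/\delta))$ independent runs is then correct with probability at least $1-\delta$. Since $K\le\ell^{2^{O(1/\eta)}}$, the running time is as stated. \qed

\begin{proof}[Proof of Corollary~\ref{cor:ade}]
Create each database point, and each query point, by updating the zero vector once per nonzero entry. Apply Theorem~\ref{thm:lp} to each of the $n$ pairs, with $f(z)=z^p$, accuracy $\eps\min(1,p)/4$ and failure probability $\delta/n$. Then take $p$th roots. The coins are drawn after $q$ is fixed, so the guarantee holds conditionally on the entire history.
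\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:windows}]
Let $d$ be the largest power of two that is at most $n$. Use Proposition~\ref{prop:labels} to create a string for every window whose length is a power of two. Each such window is a leaf or the join of two shorter ones, so this takes $O(n\log n)$ operations. The estimators in the proofs of Theorems~\ref{thm:main} and~\ref{thm:lp} apply to any two strings of equal height. Cut the two query windows into $O(\log n)$ corresponding windows whose lengths are powers of two. Estimate the $p$th power of each of these distances with failure probability $\delta/O(\log n)$, and add the results.
\end{proof}

\section{Symmetric Norms}
\label{sec:sym}

We prove Theorem~\ref{thm:sym}. Let $v=x-y$, write $\norm{\cdot}$ for $\norm{\cdot}_X$ and $H_\theta$ for $H_\theta(x,y)$, and put $\varphi(0)=0$. A symmetric norm is monotone in the absolute values of the coordinates. Together with the triangle inequality, this gives
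\begin{equation}
\label{eq:phi}
  \theta\,\varphi(H_\theta)\le\norm{v}
  \qquad\text{and}\qquad
  \varphi(\min(d,Kk))\le K\varphi(k).
\end{equation}

\paragraph{The deterministic estimate.} Output
\[
  R\coloneqq\sum_{j=0}^{\ell}2^j\varphi\bigl(\min(d,\wh H_{2^{j-1}})\bigr).
\]
For every $i$ we have $\abs{v_i}\le\sum_j2^j\,\one\{\abs{v_i}>2^{j-1}\}$, so $\norm{v}\le R$. By \eqref{eq:phi}, the $j$th term of $R$ is at most $2^jK\varphi(H_{2^{j-1}/K})\le2K^2\norm{v}$. Hence $R\le K_0\norm{v}$, where $K_0\coloneqq2(\ell+1)K^2$. This proves the first part.

\paragraph{Estimating the level sets.} If $R=0$, return $0$. Otherwise, let $\theta_j=(1+\eps)^j$ for $0\le j\le J$, where $J=\lfloor\log_{1+\eps}(2U)\rfloor=O(\ell/\eps)$. Define
\[
  n_j\coloneqq\abs{\{i:\abs{v_i}\ge\theta_j\}},
  \qquad
  \tau\coloneqq\frac{\eps R}{K_0(J+1)},
  \qquad
  K_1\coloneqq\frac{2KR}{\tau}=\frac{2KK_0(J+1)}{\eps}.
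\]
As in \cite{BBC17}, we need accurate counts only for the levels that contribute to the norm. Let $k_j$ be the least $k\in[d]$ with $\theta_j\varphi(k)\ge\tau$, found by binary search. If there is none, let $k_j=d+1$.

\begin{claim}
\label{clm:levels}
In expected time $K(\ell/\eps)^{O(1)}\Lambda_X(K_1)\log(1/\delta)$, one can compute numbers $\wh n_j\in[0,d]$ such that, with probability at least $1-\delta$,
\[
  \abs{\wh n_j-n_j}\le\eps n_j+(k_j-1)\qquad\text{for all }j.
\]
\end{claim}

\begin{proof}
If $k_j=d+1$, take $\wh n_j=0$. Otherwise, run Algorithm~\ref{alg:sample} with
\[
  g_i=\one\{\abs{v_i}\ge\theta_j\},\qquad
  W_I=\wh H_{\theta_j/2}(x_I,y_I),\qquad
  \mu=\frac{10\ell}{\eps^2k_j}.
\]
With probability at least $0.9$, its error is at most $\eps\sqrt{n_jk_j}$. This is at most $\eps n_j$ if $n_j\ge k_j$. If $n_j\le k_j-1$, it is at most $\frac12\sqrt{(k_j-1)k_j}\le k_j-1$. Take the median of $O(\log((J+1)/\delta))$ runs, and cap it at $d$.

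For the running time, put $n'=H_{\theta_j/(2K)}$. Then $\sum_IW_I\le\ell Kn'$. By \eqref{eq:phi} and the definition of $k_j$,
\[
  \varphi(n')\le2KR/\theta_j\le K_1\varphi(k_j).
\]
Therefore $n'\le\Lambda_X(K_1)k_j$. By Lemma~\ref{lem:sample}, a run examines at most $1+20\ell^2K\eps^{-2}\Lambda_X(K_1)$ intervals in expectation.
\end{proof}

\paragraph{Recovering the norm.} For $s\in[0,d]$, let $u(s)=(1,\dots,1,s-\lfloor s\rfloor,0,\dots,0)\in\R^d$, with $\lfloor s\rfloor$ ones. The sum of its first $k$ entries is $\min(k,s)$. Let $\alpha_0=1$, and let $\alpha_j=\theta_j-\theta_{j-1}$ for $j\ge1$. Define the nonnegative, nonincreasing vectors
\[
  \wt v=\sum_j\alpha_ju(n_j),\qquad
  \wh v=\sum_j\alpha_ju(\wh n_j),\qquad
  w=\sum_j\alpha_ju(k_j-1).
\]
The algorithm returns $\norm{\wh v}$. Note that $\wh v$ has $O(J+1)$ distinct entries.

The vector $\wt v$ is obtained by sorting the $\abs{v_i}$ and rounding each nonzero one down to some $\theta_j$. Hence $\norm{v}/(1+\eps)\le\norm{\wt v}\le\norm{v}$. Since $\alpha_j\le\theta_j$ and $\theta_j\varphi(k_j-1)<\tau$, we also have $\norm{w}\le(J+1)\tau\le\eps\norm{v}$. On the event of Claim~\ref{clm:levels}, for all $j$ and $k$,
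\begin{align*}
  \min(k,\wh n_j)&\le(1+\eps)\min(k,n_j)+\min(k,k_j-1),\\
  (1-\eps)\min(k,n_j)&\le\min(k,\wh n_j)+\min(k,k_j-1).
\end{align*}
Multiply by $\alpha_j$, sum over $j$, and apply Lemma~\ref{lem:fan}. We obtain
\[
  (1-\eps)\norm{\wt v}-\norm{w}\le\norm{\wh v}\le(1+\eps)\norm{\wt v}+\norm{w}.
\]
Thus $\norm{\wh v}=(1\pm3\eps)\norm{v}$. Replacing $\eps$ by $\eps/3$ proves the second part, since $\Lambda_X$ is nondecreasing. \qed

\appendix

\section{Lower Bounds and Reductions}
\label{sec:opt}

We first record the standard argument that Theorem~\ref{thm:lp} cannot be proved by encoding each vector on its own. It uses the following theorem of \cite{BJKS04}. If Alice holds $x\in\{0,\dots,U\}^d$ and Bob holds $y\in\{0,\dots,U\}^d$, where $U\ge2$, then distinguishing $\norm{x-y}_\infty\le1$ from $\norm{x-y}_\infty\ge U$ with bounded error requires $\Omega(d/U^2)$ bits of communication.

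\begin{proposition}
\label{prop:separate}
Fix $p>2$, and let $U=\lceil2d^{1/p}\rceil$. Suppose that the encoding of each vector depends only on that vector and on shared random bits, and that words and addresses have $w$ bits. Then any algorithm that estimates $\norm{x-y}_p$ within $1\pm0.1$ with probability $0.9$ must read $\Omega(d^{1-2/p}/w)$ words of the two encodings in the worst case.
\end{proposition}

\begin{proof}
In the two cases above, $\norm{x-y}_p$ is at most $d^{1/p}$ and at least $2d^{1/p}$ respectively, so the estimate distinguishes them. Alice and Bob compute their own encodings, and simulate each probe with $O(w)$ bits. Shared randomness changes the communication by only $O(\log d)$ bits, by Newman's theorem.
\end{proof}

The next proposition explains the growth condition in Theorem~\ref{thm:lp} and the parameter $\Lambda_X$ in Theorem~\ref{thm:sym}. In the problem of \emph{set disjointness over $[u]$}, one preprocesses a family of subsets of $[u]$, and is then asked whether two given members intersect. This problem is conjectured to be hard for data structures of near-linear size; see \cite{PR14}. We prove only a reduction from it, and not an unconditional lower bound.

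\begin{proposition}
\label{prop:disj}
Set disjointness over $[u]$ reduces, with two vectors per set and one estimate per query, to each of the following tasks:
\begin{enumerate}
  \item estimating $\sum_if(\abs{x_i-y_i})$ within $1\pm0.1$, if $u\le d$ and $f(2z)>2uf(z)$ for some $z\in[U]$;
  \item estimating $\norm{x-y}_X$ within $1\pm0.1$, if $u\le\Lambda_X(3/2)$.
\end{enumerate}
Moreover, $\Lambda_X(S)\le(2\Lambda_X(3/2))^{1+\log_{3/2}S}$ for every $S\ge1$.
\end{proposition}

\begin{proof}
For the first task, store $z\one_A$ and $-z\one_A$ for each set $A$. To test $A$ and $B$, compare $z\one_A$ with $-z\one_B$. The sum is at most $uf(z)$ if the sets are disjoint, and at least $f(2z)$ otherwise.

For the second, take $k\le k'$ with $uk\le k'$ and $\varphi(k')\le\frac32\varphi(k)$. Use the same vectors with $z=1$, repeating each coordinate $k$ times. The distance is at most $\frac32\varphi(k)$ if the sets are disjoint, and at least $2\varphi(k)$ otherwise.

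For the last statement, let $k\le k'$ satisfy $\varphi(k')\le S\varphi(k)$, and put $k_0=k$. While $\varphi(k')>\frac32\varphi(k_i)$, let $k_{i+1}$ be the least integer with $\varphi(k_{i+1})>\frac32\varphi(k_i)$. By minimality, $k_{i+1}-1\le\Lambda_X(3/2)k_i$, and so $k_{i+1}\le2\Lambda_X(3/2)k_i$. The process stops at an index $r\le\log_{3/2}S$, and then $k'\le\Lambda_X(3/2)k_r$. Multiplying these inequalities gives the bound.
\end{proof}

\section{Miscellaneous Results and Supporting Lemmas}
\label{sec:misc}

The first lemma is the sparse cover construction of Awerbuch and Peleg \cite{AP90}. We include the proof because we need its running time.

\begin{lemma}
\label{lem:cover}
Let $\mc E$ be a family of $e\ge1$ nonempty sets of total size $s$. In deterministic time $s\log^{O(1)}(2s)$, one can compute a family $\mc V$ such that:
\begin{enumerate}
  \item every member of $\mc E$ is contained in a member of $\mc V$;
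  \item every element lies in at most $1+\log e$ members of $\mc V$;
  \item any two elements of a member of $\mc V$ are connected by a chain of at most $1+2\log e$ members of $\mc E$, in which consecutive sets intersect.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in phases. At the start of a phase, all members of $\mc E$ that are not yet covered are \emph{available}. While there is an available set $E$, let $\mc D_0=\{E\}$, and let $\mc D_{j+1}$ consist of the available sets that meet $\bigcup\mc D_j$. Take the least $j$ with $\abs{\mc D_{j+1}}\le2\abs{\mc D_j}$, so that $j\le\log e$. Add $\bigcup\mc D_j$ to $\mc V$, and mark the members of $\mc D_j$ as covered. Make the members of $\mc D_{j+1}$ unavailable for the rest of the phase.

The sets added in one phase are disjoint. Each phase covers at least half of the remaining members of $\mc E$, so there are at most $1+\log e$ phases. This proves the first two properties, and the third follows from $j\le\log e$. With incidence lists, a phase scans each pair of a set and one of its elements $O(1)$ times.
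\end{proof}

The second lemma is Ky Fan's dominance theorem for vectors; see \cite[Chapter IV]{Bha97}.

\begin{lemma}
\label{lem:fan}
Let $u,w\in\R^d$ be nonnegative and nonincreasing. If $\sum_{i\le k}u_i\le\sum_{i\le k}w_i$ for all $k\in[d]$, then $\norm{u}_X\le\norm{w}_X$ for every symmetric norm.
\end{lemma}

\end{document}
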